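\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pace}{\mathrm{pace}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Stage}{\mathsf{Stage}}
\newcommand{\Work}{\mathsf{Work}}
\newcommand{\Teach}{\mathrm{Teach}}
\allowdisplaybreaks

\begin{document}
\title{Staying on the Right Path: Complexity Thresholds for Supervised Learning Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Staying on the Right Path}
\institute{}
\maketitle

\begin{abstract}
In the \textit{supervised learning game} of Baltag, Li and Pedersen, Teacher guides Learner to a goal by revealing correct inferences and removing wrong ones. For finite games and a worst-case Learner, we ask how fast Teacher has to act to prevent her mistakes, and how hard it is to find this out. Our main theorem concerns games with $m$ wrong inferences whose correct inferences are acyclic. Consider telling apart the games where one action per round prevents all mistakes from those where $\lceil m^\alpha\rceil+1$ actions per round cannot ensure success with fewer than $m^\beta$ mistakes. This takes polynomial time if $2\alpha+\beta\ge1$, and is PSPACE-complete otherwise. For games where Learner already knows the correct inferences she needs, we prove a min-max theorem: the least error-free speed agrees with a static density of the graph up to rounding and a factor $O(\log m)$, and this factor is optimal. We also settle the complexity of the original game. It is NP-complete, and it is solvable in linear time if Learner knows a correct first step.
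\end{abstract}

\section{Introduction}\label{sec:introduction}

A theory of learning should say whether a learner reaches the truth, and also how often she goes wrong on the way \cite{littlestone}. When a teacher is present, both answers depend on what he tells her and when. Gierasimczuk, Kurzen and Vel\'azquez-Quesada \cite{gkv} modelled this interaction by van Benthem's sabotage game \cite{vanbenthem}. Baltag, Li and Pedersen \cite{blp,blpjournal} refined the model by separating the inferences that Learner believes in from those that are correct. In their reading, nodes are lemmas, links are inferences, and Learner's path is her attempt at a proof.

\begin{definition}[SLG \cite{blp}]
A \emph{supervised learning game} $G=\lr{W,R_1,R_2,s,g}$ consists of a finite set $W$, relations $R_1,R_2\subseteq W^2$, and distinct nodes $s$ and $g$. Links in $R_2$ are \emph{correct}. At first the links in $R_1$ are \emph{available}, and Learner's path is $\lr{s}$. In each round Learner extends her path by an available link. Teacher then passes or performs one action:
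\begin{itemize}
\item[(1).] he \emph{adds} a correct link to the available ones;
\item[(2).] he \emph{cuts} an incorrect link on her path, which removes the link and takes her back to the point just before she first used it; or
\item[(3).] he \emph{deletes} an incorrect link that is not on her path.
\end{itemize}
A play is won when the path consists of correct links and ends in $g$. It is lost if Learner cannot move or if it goes on forever.
\end{definition}

A winning strategy for Teacher has to succeed whichever links Learner takes.\footnote{We follow Example 1 and formula (1) of \cite{blp}: Learner's moves are quantified universally, and her move stands when Teacher passes.} We call the links in $R_1\cap R_2$ \textit{known}, those in $R_2\setminus R_1$ \textit{hidden}, and those in $R_1\setminus R_2$ \textit{wrong}. The number of wrong links is $m$, assumed positive in all bounds that involve it. For $v\ne g$, let $\err(v)$ be the number of wrong links leaving $v$, and put $\err(g)=0$. A node $v\neq g$ is a \textit{gap} if no known link leaves it, and a \textit{dead end} if no link at all leaves it.

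The complexity of SLG is left open in \cite{blp}. We determine it, and the solution shows that the winning condition is generous: apart from the opening, Teacher can simply wait for each error and undo it. Planning matters only once errors are counted. This suggests the following measures.

\begin{definition}[Speed, Mistakes and Pace]
At \emph{speed} $k\ge 1$, Teacher may perform up to $k$ actions per round. A \emph{mistake} is a move along a wrong link. Let $M_k(G)$ be the least $M$ such that some strategy of speed $k$ wins every play with at most $M$ mistakes. The \emph{pace} of $G$ is the least $k$ with $M_k(G)=0$. Either value is $\infty$ if there is no such number.
\end{definition}

\begin{example}\label{ex:fork}
Take known links $\lr{s,a}$, $\lr{a,b}$, $\lr{a,c}$, $\lr{b,g}$ and $\lr{c,g}$, and give each of $b$ and $c$ two wrong links to dead ends. If Teacher could foresee Learner's choice at $a$, speed 1 would suffice. But he must use his first action before she chooses, and she may take the other branch. So $M_1(G)=1$ and $\pace(G)=2$.
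\end{example}

Sabotage games are PSPACE-hard to solve exactly \cite{loding}. Such a result leaves open whether the difficulty survives when Teacher is a little faster than necessary, or when a few mistakes are tolerated. For SLG we find out how much slack is needed, and the answer depends on the kind of teaching.

\begin{itemize}
\item[$\bullet$] Suppose that known links always lead Learner to the goal, so that Teacher only has to remove wrong ones. Then the pace is determined, up to rounding and an optimal factor $O(\log m)$, by the largest number of wrong links per inference in a tree of known inferences (Theorems \ref{thm:minmax} and \ref{thm:tight}).
\item[$\bullet$] Suppose that Teacher also chooses the route by filling gaps, and that $R_2$ is acyclic. Then it is PSPACE-hard to tell $M_1(G)=0$ from $M_{\lceil m^\alpha\rceil+1}(G)\ge m^\beta$ whenever $2\alpha+\beta<1$. For $2\alpha+\beta\ge1$ the problem is in P (Theorem \ref{thm:main}). This is our main result. Hardness under a polynomial speed-up carries over to the helpful Teacher of \cite{gkv} (Corollary \ref{cor:sabotage}).
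\item[$\bullet$] If $R_2$ may have cycles, the threshold moves to $\alpha+\beta=1$, for a much simpler reason (Proposition \ref{prop:cyclic}).
\end{itemize}

Table \ref{tab:summary} lists what this means for approximating the pace.

\begin{table}
\centering
\caption{Approximation factors for the pace, for every fixed $\varepsilon>0$.}\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Games} & \textbf{Polynomial time} & \textbf{PSPACE-hard}\\
\hline
Gapless (Definition \ref{def:density}) & $O(m^{\varepsilon})$ & exact value\\
$R_2$ acyclic & $O(m^{1/2})$ & $m^{1/2-\varepsilon}$\\
Arbitrary & $O(m)$ & $m^{1-\varepsilon}$\\
\hline
\end{tabular}
\end{table}

\noindent\textit{Outline.} Section \ref{sec:winning} solves the original game. Section \ref{sec:minmax} proves the min-max theorem, and Section \ref{sec:threshold}, which does not depend on it, proves the main theorem. Section \ref{sec:conclusion} discusses earlier work and open problems.

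\section{Winning by Correction}\label{sec:winning}

We first ignore the number of mistakes. Let $Z$ be the least set of nodes that contains
\begin{itemize}
\item[$\bullet$] the goal $g$,
\item[$\bullet$] every node that has a known link and whose known links all lead into $Z$, and
\item[$\bullet$] every gap with a hidden link into $Z$.
\end{itemize}
The \textit{rank} of a node is the stage at which it enters $Z$. For $F\subseteq R_2$, let $Z(F)$ be the set obtained by counting the links in $F$ as known. An induction on rank gives $Z(F)\subseteq Z(F')$ whenever $F'\subseteq F$.

\begin{lemma}\label{lem:static}
If $s\notin Z$, then Teacher has no winning strategy at any speed. If $s\in Z$ and $s$ is not a gap, then he has one at speed 1.
\end{lemma}

\begin{proof}
Let $s\notin Z$, and let $v$ be the end of the longest correct initial segment of Learner's path. No action of Teacher changes $v$, and a move of Learner changes it only when her whole path is correct. In that case she takes a known link leading outside $Z$ if $v$ is not a gap, and any available link otherwise. This keeps $v$ outside $Z$, so $v$ is never $g$.

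For the second claim, Teacher cuts each wrong link as soon as it is taken. When Learner arrives at a gap by a correct link, he adds a link to a node of lower rank. She can always move, and each round removes a wrong link or lowers the rank.\qed
\end{proof}

If $s$ is a gap, Learner has to begin with a mistake, and Teacher must find the time to add a link at $s$ before she gets stuck. This is the only source of difficulty.

\begin{theorem}\label{thm:winning}
Deciding whether Teacher has a winning strategy at speed 1 is NP-complete. If $s$ is not a gap, the problem is P-complete and solvable in linear time.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:static}, the second problem is reachability in AND/OR graphs, for which both claims are standard. So let $s$ be a gap.

(1). \textit{Membership in NP.} Call Teacher \textit{free} if Learner has just moved to a node from which some link is available. Until he is first free, he avoids losing only by adding a link at her node or by cutting. Hence the play begins with \textit{excursions}: she takes a wrong link $e$ from $s$, he leads her along links added one at a time, and then he cuts $e$. No link is added at $s$ during this phase.

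Suppose that he first becomes free after adding the set $F$. If $s\notin Z(F)$, he loses by the argument of Lemma \ref{lem:static}. If $s\in Z(F)$, he adds a link from $s$ to a node of lower rank in $Z(F)$, cuts the first link of her path in the next round, and wins by Lemma \ref{lem:static}.

Call $e$ \textit{good} if a single excursion through $e$ can make him free with $s\in Z(F)$. Write $e\to e'$ if a finished excursion through $e$ followed by one through $e'$ can do so. In any play, the link that frees Teacher either belongs to $R_1$ or was added in one excursion. Omitting all excursions except that one and the last leaves a legal play and can only enlarge $Z(F)$. So if no link is good and $\to$ is acyclic, Learner defeats him by trying $e'$ before $e$ whenever $e\to e'$.

Conversely, by cutting the other wrong links at once, Teacher can wait until she takes a link from any given non-empty set of remaining wrong links at $s$. Thus he wins if there is a good link. If $\to$ has a cycle, he waits for some $e$ on it, plays the first excursion for $e\to e'$, where $e'$ is next on the cycle, and then waits for $e'$. A good link or a cycle, together with the excursions, is a polynomial certificate.

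(2). \textit{Hardness.} Given a CNF formula in $z_1,\dots,z_n$, take nodes $c,d_1,\dots,d_{n+1}$ and one node for each literal and each clause. The only wrong link is $\lr{s,d_1}$. Known links lead from $d_{n+1}$ to a dead end, and from $c$ to every clause. Hidden links lead from $s$ to $c$, from $d_i$ to $z_i$ and $\neg z_i$, from both of these to $d_{i+1}$ and $g$, and from each clause to its literals. The only excursion frees Teacher just if it reaches $d_{n+1}$, visiting one literal of each variable. Exactly the unvisited literals are then in $Z(F)$. So $s\in Z(F)$ iff they satisfy the formula.\qed
\end{proof}

\section{Teaching by Deletion: A Min-Max Theorem}\label{sec:minmax}

In Example \ref{ex:fork}, speed 1 fails because a tree of three known links meets four wrong ones. In this section we show that, when no links need to be added, such trees are the only obstacle up to a logarithmic factor.

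\begin{definition}[Gapless Games and Density]\label{def:density}
A game is \emph{gapless} if no wrong link leaves $s$, no link leaves $g$, and every maximal walk from $s$ along known links is finite and ends in $g$. A \emph{derivation tree} $T$ is a tree of known links directed away from the root $s$. Let $|T|\ge1$ be its number of links, and let $\err(T)$ be the sum of $\err(v)$ over its nodes. The \emph{density} $\rho(G)$ is the maximum of $\err(T)/|T|$.
\end{definition}

\subsection{The Stack Strategy}

Throughout this subsection, the speed is 1 and $G$ is a gapless game with
\begin{equation}\label{eq:sparse}
|T|\ \ge\ 12\,\err(T)\log_2(2\,\err(T))
\end{equation}
for every derivation tree $T$ with $\err(T)\ge1$.

\textit{Time} $t$ is the moment after $t$ rounds. Let $v_t$ be Learner's node and $U_t$ the set of remaining wrong links at that time. We consider a play as long as she has used known links only. For a set $X$ of wrong links, let $c(v,X)$ be the least size of a set of known links along which the sources of all links in $X$ are reachable from $v$, or $\infty$ if there is none. A set $X\subseteq U_t$ is \textit{$j$-urgent} at time $t$, for $j\ge0$, if
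\[
|X|=2^j\qquad\text{and}\qquad c(v_t,X)<12(j+1)2^j .
\]
By (\ref{eq:sparse}), nothing is urgent at time $0$.

Teacher keeps a stack of \textit{jobs}, initially empty. A job of \textit{level} $j$ is a set of $2^j$ wrong links. At each time $t$ he proceeds as follows.
\begin{itemize}
\item[(a).] While the top job is disjoint from $U_t$, he pops it.
\item[(b).] Let $j$ be least such that a $j$-urgent set exists, if there is such a $j$. If the stack is empty or its top has level at least $j+2$, he pushes a $j$-urgent set.
\item[(c).] If the stack is not empty, he selects a remaining link of the top job, to be deleted in the next round.
\end{itemize}
A job is \textit{alive} at time $t$ if it is on the stack in step (c). Two jobs that are never alive together are disjoint, since the earlier one is fully deleted before the later one is pushed.

The first lemma says that many small jobs in quick succession would have been visible beforehand as one large urgent set.

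\begin{lemma}\label{lem:merge}
Suppose that pairwise disjoint jobs of levels below $j$ and of total size at least $2^j$ are pushed during $[t,\,t+12\cdot2^j]$. Then some set is $j$-urgent at time $t$.
\end{lemma}

\begin{proof}
Add up the jobs in order of decreasing size. Each partial sum is a multiple of the next size, so one of them equals $2^j$. Let $X\subseteq U_t$ be the union of the jobs in that sum. When such a job $Y$ was pushed, its sources could be reached from Learner's node using fewer than $12j|Y|$ links. Adding her own path from $v_t$ gives $c(v_t,X)<12\cdot2^j+12j2^j$.\qed
\end{proof}

\begin{lemma}\label{lem:life}
A job of level $j$ is alive at no more than $2^{j+1}$ times.
\end{lemma}

\begin{proof}
We use induction on $j$. Suppose that a job $J$ of level $j$ is pushed at time $t$ and is alive throughout $[t,t+2^{j+1}]$. It is on top at no more than $2^j$ of these times. So at more than $2^j$ of them another job lies directly on $J$. Those jobs are pairwise disjoint and have levels at most $j-2$; in particular $j\ge2$. By the inductive hypothesis their total size exceeds $2^{j-1}$. Lemma \ref{lem:merge} gives a $(j-1)$-urgent set at time $t$, contrary to the choice of $j$ in step (b).\qed
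\end{proof}

\begin{lemma}\label{lem:wait}
For every $j$, there are at most $8\cdot2^j$ consecutive times at each of which some set is $j$-urgent.
\end{lemma}

\begin{proof}
We use downward induction on $j$, the claim being trivial for $2^j>m$. Suppose that a $j$-urgent set exists at every time in $I=[t,t+8\cdot2^j]$. Then every job pushed during $I$ has level at most $j$, and at each time in $I$ some job of level at most $j+1$ is alive. Call a job \textit{outer} if it has level at most $j+1$ and no other such job lies below it. Exactly one outer job is alive at each time in $I$, so these jobs are pairwise disjoint.

At most one of them was pushed before $t$, and by Lemma \ref{lem:life} it accounts for at most $4\cdot2^j$ times. The others account for more than $4\cdot2^j$ times, so their total size exceeds $2^{j+1}$.

By the inductive hypothesis, and since nothing is urgent at time $0$, there is a time $t'$ with $t-8\cdot2^{j+1}\le t'\le t$ at which no set is $(j+1)$-urgent. But $I\subseteq[t',t'+12\cdot2^{j+1}]$, which contradicts Lemma \ref{lem:merge}.\qed
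\end{proof}

\subsection{Pace and Density}

\begin{theorem}\label{thm:minmax}
Let $G$ be gapless. If $M_k(G)=0$, then $k|T|\ge\err(T)$ for every derivation tree $T$. Conversely, if $k|T|\ge12\,\err(T)\log_2(2\,\err(T))$ for every derivation tree with $\err(T)\ge1$, then $M_k(G)=0$. In particular,
\[
\rho(G)\ \le\ \pace(G)\ \le\ \max\{1,\lceil 12\,\rho(G)\log_2(2m)\rceil\}.
\]
\end{theorem}

\begin{proof}
Fix an error-free strategy of speed $k$ and run it along every branch of $T$. Each link of $T$ determines one round, and hence at most $k$ deletions. Every wrong link leaving a node of $T$ is deleted on the branch to that node. So $\err(T)\le k|T|$.

For the converse, first let $k=1$ and use the stack strategy. Suppose that $t$ is the first time at which some $e\in U_t$ leaves $v_t$. Then $\{e\}$ is $0$-urgent at all times from $\max\{0,t-11\}$ to $t$. Nothing is urgent at time $0$, so these are twelve consecutive times, contrary to Lemma \ref{lem:wait}. Thus Learner uses only known links, and she reaches $g$.

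For general $k$, replace each known link by a path of $k$ known links. The new game satisfies (\ref{eq:sparse}), since a derivation tree in it can be pruned to a subdivided one without changing $\err$. After each move in $G$, Teacher makes the deletions that the stack strategy makes along the corresponding path.\qed
\end{proof}

The logarithm cannot be avoided. The example below adapts the random trees that Halperin et al.\ \cite{halperin} used for the group Steiner problem.

\begin{theorem}\label{thm:tight}
For all $k,H\ge1$ there is a gapless game $G$ of size $k\cdot2^{O(H)}$ with $\pace(G)>k$ and $\rho(G)\le4000k/H$. For $k\le 2^H$ this gives $\pace(G)=\Omega(\rho(G)\log m)$.
\end{theorem}

\begin{proof}
Let $\theta=2/3$, and take the complete ternary tree of depth $H$. A random \textit{pattern} discards one child of each inner node, uniformly and independently. A node \textit{survives} if neither it nor an ancestor is discarded. For a subtree $B$ containing the root, let $p(B)$ be the probability that some node of $B$ of depth $H$ survives, and let $\kappa(B)=\sum_{v\in B}\theta^{\mathrm{depth}(v)}$.

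(1). We claim that $p(B)\le500\,\kappa(B)/H^2$. Assume $p=p(B)>0$. Let $p_v$ be the probability, given that $v$ survives, that some node of $B$ of depth $H$ at or below $v$ survives. If the children of $v$ have values $x,y,z$, then
\[
p_v=\tfrac23(x+y+z)-\tfrac13\sigma_v,\qquad\text{where }\sigma_v=xy+yz+zx\le x+y+z .
\]
Put $a_h=\theta^h\sum p_v$ and $b_h=\theta^h\sum p_v^2$, summing over depth $h$. Then $a_0=p$, $b_h\le a_h$, $a_{h+1}\le 2a_h$ and $a_{h+1}-a_h=\frac13\theta^h\sum\sigma_v\ge0$. From $p_v^2\le\frac49(x^2+y^2+z^2+2\sigma_v)$ we get
\[
b_h\le\tfrac23b_{h+1}+\tfrac83(a_{h+1}-a_h).
\]
Let $I_j$ be the interval of those $h<H$ with $2^jp\le a_h<2^{j+1}p$. At the depth following $I_j$ we have $b_h\le a_h\le2^{j+2}p$. So summing the last display over $I_j$ gives $\sum_{I_j}b_h\le40\cdot2^jp$. By Cauchy--Schwarz,
\[
(|I_j|\,2^jp)^2\le\Big(\sum_{I_j}a_h\Big)^2\le40\cdot2^jp\cdot\kappa(B).
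\]
Hence $H=\sum_j|I_j|\le(2+\sqrt2)\sqrt{40\,\kappa(B)/p}$, which proves the claim.

(2). Sample $r=3\cdot5^H$ patterns. If $p(B)>0$ then $p(B)\ge\theta^H$. By the Chernoff bound, the probability that more than $2rp(B)$ patterns have a survivor of depth $H$ in $B$ is at most $\exp(-(10/3)^H)$. There are only $2^{3^H}$ sets of nodes of depth $H$, so we can fix a sample in which this happens for no $B$.

(3). Put $L=r3^H$ and $w=2(H+1)k3^H$. Join $s$ to the root by a path of $L$ known links. Join each node of depth $h-1$ to each child by a path of $L\theta^h$ known links. Each sampled pattern becomes a node with $w$ wrong links to dead ends and a known link to $g$. Each leaf has known links to $g$ and to the patterns in which it survives. A derivation tree meeting the ternary tree in $B$ has at least $L\kappa(B)$ links and at most $2rp(B)w$ wrong links at its nodes. So $\rho(G)\le1000rw/(LH^2)\le4000k/H$.

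(4). Let Teacher have speed $k$. When Learner is heading for a node $v$ of depth $h$, let $\mu$ be $\theta^{-h}$ times the number of wrong links remaining at patterns in which $v$ survives. Initially $\mu=rw$, and on the way to $v$ it drops by at most $kL$. Each pattern counted keeps two children of $v$, so she can choose a child without lowering $\mu$. At the leaf, $\mu\ge rw-(H+1)kL=rw/2$. Some adjacent pattern thus has at least $\theta^Hw/2>k$ wrong links left. She moves there and then makes a mistake.\qed
\end{proof}

Theorem \ref{thm:minmax} turns a game into a problem about one tree in a fixed graph, so known algorithms apply.

\begin{corollary}\label{cor:approx}
For gapless games, the pace can be approximated within $O(m^\varepsilon)$ in polynomial time for every fixed $\varepsilon>0$, and within $O(\log^2|W|)$ in quasi-polynomial time.
\end{corollary}

\begin{proof}
It suffices to approximate $\rho(G)$. The cheapest directed tree from a root to any $j$ of a given set of terminals can be approximated within $O(j^{\varepsilon/2})$ in polynomial time \cite{charikar}. Attach a terminal at no cost to the source of each wrong link, and try all $j\le m$. For the second claim, the largest node weight of a rooted directed tree of bounded cost can be approximated within $O(\log|W|)$ in quasi-polynomial time \cite[Theorem 2.9]{ghuge}. Use the weights $\err(v)$ and try all cost bounds up to $|W|$.\qed
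\end{proof}

\begin{remark}
The exact pace of a gapless game is PSPACE-hard to compute. In the \textit{surveillance game}, an observer marks $k$ nodes before each move of a walker, who starts on a marked node and must never reach an unmarked one. For $k=4$ this is PSPACE-complete on acyclic graphs \cite{fomin}. Make the links of such a graph known, and add known links from $s$ to its starting node and from all its nodes to $g$. For each node $u$, add a node $u'$ with five wrong links to dead ends, a known link to $g$, and a known link from each predecessor of $u$ in the given graph. At speed 4, Teacher can prevent a mistake at $u'$ iff he has deleted one of its links before Learner arrives. Doing so corresponds to marking $u$.
\end{remark}

\section{Teaching with a Choice of Route}\label{sec:threshold}

We now allow gaps, at which Teacher decides how the proof continues. A game is \textit{acyclic} if $R_2$ has no cycle, that is, if correct reasoning is never circular.

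\begin{definition}[Teaching with Slack]
Fix rationals $\alpha,\beta\ge0$. The promise problem $\Teach(\alpha,\beta)$ is to accept the games with $M_1(G)=0$ and to reject those with $M_{\lceil m^\alpha\rceil+1}(G)\ge m^\beta$.
\end{definition}

\subsection{A Polynomial-Time Teacher}

For acyclic $G$, consider the following \textit{counting game} $C_k$. A token starts at $v_0=s$. Teacher moves it along a hidden link if it is at a gap, and Learner moves it along a known link otherwise. Teacher wins if $s$ is not a gap, the token reaches $g$, and $\err(v_0)+\dots+\err(v_t)\le kt$ at every step $t$. A position consists of a node, a step number and a sum, so $C_k$ is solvable in polynomial time.

\begin{lemma}\label{lem:algorithm}
Let $G$ be acyclic and $k,K\ge1$. If $M_k(G)=0$, then Teacher wins $C_k$. If he wins $C_k$, then $M_{K+1}(G)<km/K^2$, by a strategy computable in polynomial time.
\end{lemma}

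\begin{proof}
If $M_k(G)=0$, then $s$ is not a gap, since Learner moves first. In $C_k$, Teacher simulates his error-free strategy and, at a gap, picks a link that it has added. The nodes $v_0,\dots,v_t$ are distinct, and all wrong links counted by the sum are deleted within $t$ rounds. So he wins.

Now let him win $C_k$. In each round of $G$ he reserves one action. With it he cuts the wrong link just taken or, on arrival at a gap, adds the link chosen in $C_k$. The other $K$ actions delete wrong links, beginning with those at Learner's node. Her correct moves then form a play $v_0,v_1,\dots$ of $C_k$, which reaches $g$. If she makes any mistakes at $v_t$, she makes fewer than $\err(v_t)/K$. She makes none if $t\ge m/K$, since by then no wrong link is left. The total is therefore below $k(m/K)/K$.\qed
\end{proof}

\subsection{Storing a String in Deleted Links}\label{subsec:storing}

To show that this simple Teacher has the best exponents, we will simulate a quantified Boolean formula. The difficulty is to hold Teacher to the truth values already chosen. Learner's node carries only logarithmically many bits, all visible to him. The values must therefore be recorded in his deletions. But extra deletions never hurt him, and a fast Teacher can record many assignments at once.

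We let him do so, and record assignments by a code for which he can complete only polynomially many. A short fingerprint, kept in Learner's node, singles out the intended one. Once he has seen the fingerprint, he can begin to record another assignment that matches it. However, this takes many rounds, and Learner changes the fingerprint every few rounds.

\medskip
\noindent\textit{Parameters.} Assume $2\alpha+\beta<1$. Fix an integer $D$ with $(1-2\alpha-\beta)D\ge8$, and put $d=\lceil\alpha D\rceil+2$ and $u=D-d-2$. Then $u\ge(\alpha+\beta)D+3$.

Let $\Phi=Q_1z_1\cdots Q_nz_n\,\psi$, where $n\ge2$ and $\psi$ is in 3-CNF without repeated clauses. Let $q$ be the least prime above $8n(2dn)^{d+1}$, let $q'$ be the least prime above $n^2q^{2d}$, and let $w=q^u$. All three are polynomial in $n$.

A \textit{cell} is a triple $(i,y,b)\in\{1,\dots,n\}\times\F_q\times\F_q^d$. Each cell will be a node with $w$ wrong links, and there will be no other wrong links. So $m=nq^{d+1}w\le q^D$. For $K=\lceil m^\alpha\rceil+1$ we have $K\le q^{\alpha D+1}$, and hence
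\begin{equation}\label{eq:parameters}
K\le q^{d-1},\qquad \frac{w}{4K}\ \ge\ q^{\beta D+1}\ \ge\ \max\{m^\beta,\,5n+8\}.
\end{equation}

\noindent\textit{Tests.} A \textit{test} $\eta$ is a sequence $\eta_1,\dots,\eta_n$ in a finite abelian group. Its value on a bit string $p$ of length $i\le n$ is $\eta(p)=\sum_{j\le i}p_j\eta_j$. Write $f_p(X)=\sum_{j\le i}p_jX^{j-1}$, and fix a generator $\gamma$ of $\F_q^*$. We use three disjoint families of tests.
\begin{itemize}
\item[$\bullet$] A \textit{key} $x\in\F_{q'}$ is the test $x(p)=f_p(x)$, with values in $\F_{q'}$.
\item[$\bullet$] A \textit{coordinate} $y\in\F_q$ is the test $y(p)=(f_p(y),f_p(\gamma y),\dots,f_p(\gamma^{d-1}y))$, with values in $\F_q^d$.
\item[$\bullet$] A \textit{clause} $C$ of $\psi$ is the test in $\mathbb{Z}_4$ where $C_j$ is the number of positive minus the number of negative occurrences of $z_j$ in $C$.
\end{itemize}
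If $C$ has $\nu_C$ negative literals and $|p|=n$, then $\nu_C+C(p)$ is the number of true literals of $C$ modulo 4. So $p$ satisfies $C$ iff $C(p)\ne-\nu_C$.

\begin{definition}[Storing and Separating]
A set $A$ of cells \emph{stores} $p$ if $(j,y,y(p_1\dots p_j))\in A$ for all $1\le j\le|p|$ and all coordinates $y$. A key $x$ \emph{separates} $A$ if $x(p)\ne x(p')$ for all distinct strings $p,p'$ of equal length that $A$ stores.
\end{definition}

The coordinates form a folded Reed--Solomon code. The bound on stored strings in the next proof is the interpolation argument of Guruswami and Rudra \cite{gr} (cf.\ \cite{guv}), which we include in full.

\begin{lemma}\label{lem:key}
Every set $A$ of at most $8nq^d$ cells is separated by some key.
\end{lemma}

\begin{proof}
Fix a length $i\ge1$ and put $h=\lfloor q/(dn)\rfloor\ge q/(2dn)$. By the choice of $q$, we have $h^{d+1}>8nq^d$. So there is a non-zero polynomial $P(X,Y_0,\dots,Y_{d-1})$ over $\F_q$, of degree below $h$ in each variable, that vanishes at $(y,b)$ whenever $(i,y,b)\in A$. If $A$ stores a string $p$ of length $i$, then
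\[
P(X,f_p(X),f_p(\gamma X),\dots,f_p(\gamma^{d-1}X))
\]
has $q$ roots and degree below $hdn\le q$. Hence it is the zero polynomial.

Take $\xi$ with $\xi^{q-1}=\gamma$ in an extension of $\F_q$. Its conjugates are $\xi^{q^j}=\gamma^j\xi$, so it has degree $q-1$ over $\F_q$, and $f_p(\gamma^j\xi)=f_p(\xi)^{q^j}$. Thus $f_p(\xi)$ is a root of $P(\xi,Y,Y^q,\dots,Y^{q^{d-1}})$, which has degree below $q^d$. This polynomial is not zero: as $h\le q-1$, distinct monomials in the $Y_j$ become distinct powers of $Y$, and no non-zero coefficient vanishes at $\xi$. As $n\le q-1$, the value $f_p(\xi)$ determines $p$. So $A$ stores fewer than $q^d$ strings of length $i$.

Two distinct strings of equal length agree on fewer than $n$ keys. Hence fewer than $n\cdot q^{2d}\cdot n<q'$ keys fail to separate $A$.\qed
\end{proof}

Next we need a way for Learner to check Teacher's claims about a stored string. She can find out that a cell still has wrong links, but she cannot punish him for having cleared one. So the check must be a monotone circuit. Its inputs are the cells, and it is evaluated \textit{at} $A$ by making exactly the cells in $A$ true.

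For a key $x$, a value $a\in\F_{q'}$, a test $\eta$ from our three families, an element $b$ of its group, and a bit $z$, we define the following gates. The gate $\Val(0,x,a,\eta,b)$ is $\top$ if $a=0$ and $b=0$, and $\bot$ otherwise. For $0\le i<n$,
\begin{align*}
\Ext(i,x,a,z)&=\bigwedge_{y\in\F_q}\ \bigvee_{b\in\F_q^d}\big(\Val(i,x,a,y,b)\wedge(i+1,\,y,\,b+zy_{i+1})\big),\\
\Val(i+1,x,a,\eta,b)&=\bigvee_{z\in\{0,1\}}\big(\Ext(i,x,a-zx_{i+1},z)\ \wedge\\[-2mm]
&\hspace{22mm}\Val(i,x,a-zx_{i+1},\eta,b-z\eta_{i+1})\big).
\end{align*}
The circuit has polynomial size and depth at most $5n$. Informally, $\Val$ says that the stored string with fingerprint $a$ has value $b$ on $\eta$, and $\Ext$ says that its extension by $z$ is stored too.

\begin{lemma}\label{lem:circuit}
Let $A$ store a string $p$ of length $i$, and evaluate the circuit at $A$.
\begin{itemize}
\item[(a).] For every key $x$, the gate $\Val(i,x,x(p),\eta,\eta(p))$ is true. If $A$ stores $pz$, then so is $\Ext(i,x,x(p),z)$.
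\item[(b).] If $x$ separates $A$, then $\Val(i,x,x(p),\eta,b)$ is true only for $b=\eta(p)$, and $\Ext(i,x,x(p),z)$ is true only if $A$ stores $pz$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by induction on $i$. In $\Ext$ choose $b=y(p)$, and in $\Val$ choose the last bit of the string.

For (b), let $x$ separate $A$. We prove by induction on $i$:
\begin{quote}
$(*)$ if $\Val(i,x,a,\eta,b)$ is true, then $A$ stores a string $p'$ of length $i$ with $x(p')=a$ and $\eta(p')=b$.
\end{quote}
For $i=0$, take the empty string. Assume $(*)$ for $i$, and let $\Ext(i,x,a,z)$ be true. For each coordinate $y$ we obtain a stored string $p^y$ of length $i$ with $x(p^y)=a$ and $(i+1,y,y(p^yz))\in A$. Since $x$ separates $A$, all the $p^y$ are one string $p'$. Hence $A$ stores $p'z$.

Now let $\Val(i+1,x,a,\eta,b)$ be true through the bit $z$. By what we just showed, the first conjunct gives a stored string $p'z$ with $x(p')=a-zx_{i+1}$. By $(*)$ and separation, the second gives $\eta(p')=b-z\eta_{i+1}$. So $p'z$ witnesses $(*)$ for $i+1$.

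Finally, for $a=x(p)$, separation forces $p'=p$, both in $(*)$ and in the statement about $\Ext$. This proves (b).\qed
\end{proof}

\subsection{The Threshold}

We now build a game $G_\Phi$. Saying that \textit{Learner chooses} among some nodes means that the links to them are known. Saying that \textit{Teacher chooses} means that the current node is a gap with hidden links to them. Consecutive choices pass through intermediate nodes that record what has been chosen.

The circuit is part of the graph. Learner chooses an input at each conjunction, and Teacher at each disjunction. The constant $\top$ is $g$, and $\bot$ is a dead end. Each cell has a known link to $g$ and $w$ wrong links to dead ends.

The remaining nodes form the \textit{main line}. Here $x$ ranges over keys, $a$ over $\F_{q'}$, and $z$ over bits. A known link leads from $s$ to $\Stage(0,0,0)$.
\begin{itemize}
\item[(1).] At $\Stage(i,x,a)$ with $i<n$, a bit $z$ is chosen, by Teacher if $Q_{i+1}=\exists$ and by Learner otherwise. This leads to $\Work(i,z,0,x,a)$.
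\item[(2).] At $\Work(i,z,r,x,a)$ with $r<qw$, Learner chooses a key $x'$, and Teacher chooses $a'\in\F_{q'}$. Then Learner chooses between the gate $\Val(i,x,a,x',a')$ and $\Work(i,z,r+1,x',a')$.
\item[(3).] At $\Work(i,z,qw,x,a)$, Learner chooses between the gate $\Ext(i,x,a,z)$ and $\Stage(i+1,x,a+zx_{i+1})$.
\item[(4).] At $\Stage(n,x,a)$, Learner chooses a clause $C$. Teacher chooses $b\ne-\nu_C$ in $\mathbb{Z}_4$, which leads to the gate $\Val(n,x,a,C,b)$.
\end{itemize}
The game is acyclic and can be constructed in polynomial time. A play spends at most $n(3qw+2)+2\le4nqw$ rounds on the main line. At the nodes with index $i$, we write $p$ for the string of the first $i$ bits chosen.

\begin{lemma}\label{lem:complete}
If $\Phi$ is true, then $M_1(G_\Phi)=0$.
\end{lemma}

\begin{proof}
Whenever Learner arrives at a gap, Teacher adds one link, which she has to take. He chooses the existential bits by a strategy that makes $\psi$ true. He answers $a'=x'(p)$ in (2) and $b=C(p)$ in (4). Hence $a=x(p)$ throughout.

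The nodes $\Work(i,z,r,x,a)$ are not gaps. He uses the $qw$ arrivals at such nodes with $r<qw$ to delete the $qw$ wrong links of the cells $(i+1,y,y(pz))$, for $y\in\F_q$. Let $A$ be the set of cells with no wrong link left when Learner enters the circuit. Then $A$ stores $p$, and in case (3) also $pz$. By Lemma \ref{lem:circuit}(a), the gate she enters is true at $A$. Teacher keeps choosing true inputs. She reaches $g$, directly or through a cell of $A$, without ever having a wrong link to take.\qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\Phi$ is false, then $M_K(G_\Phi)\ge m^\beta$.
\end{lemma}

\begin{proof}
Fix a strategy of speed $K$. We describe a play that is lost or has at least $m^\beta$ mistakes. At a gap, Learner takes any available link and treats it as Teacher's choice. If there is none, the play is lost. She chooses the universal bits by a strategy that makes $\psi$ false.

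Call a cell \textit{worn} if at least $w/2$ of its wrong links have been removed. While she is on the main line, the number of worn cells is at most $4nqwK/(w/2)\le8nq^d$, by (\ref{eq:parameters}). So by Lemma \ref{lem:key}, she can always choose a key that separates the set of cells worn at that moment. We call this set the \textit{snapshot} of the key. The initial key has the empty snapshot.

(1). \textit{The main line.} At all $\Stage$ and $\Work$ nodes she maintains the following invariant, where $A$ is the snapshot of the current key $x$:
\[
x\text{ separates }A,\qquad A\text{ stores }p,\qquad a=x(p).
\]
It holds initially. In rule (2), if Teacher answers $a'=x'(p)$, she stays on the main line. The invariant is preserved, because the new snapshot contains $A$. Otherwise she enters $\Val(i,x,a,x',a')$. In rule (3), she stays on the main line if $A$ stores $pz$, which again preserves the invariant. Otherwise she enters $\Ext(i,x,a,z)$. In rule (4), she chooses a clause that $p$ falsifies, so that $b\ne C(p)$. In each case, by Lemma \ref{lem:circuit}(b), the gate she enters is false at $A$.

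(2). \textit{The circuit.} She now chooses inputs that are false at this fixed set $A$. At a false disjunction every input is false. So she arrives at $\bot$, where the play is lost, or at a cell outside $A$.

We count the rounds since the snapshot $A$ was taken. There are three in the use of rule (2) that introduced $x$, at most two for rules (3) and (1), and at most three more to enter the circuit. The same bound holds for the initial key. With the circuit itself, this makes at most $5n+8$ rounds, including the one in which she arrives at the cell. By (\ref{eq:parameters}), Teacher removes at most $w/4$ links in these rounds. The cell was not worn at the time of the snapshot, so it still has more than $w/4$ wrong links.

(3). \textit{The cell.} She takes wrong links as long as there are any. Each leads to a dead end, so Teacher must cut it or lose. At most $K$ links disappear per round. Hence she makes at least $w/(4K)\ge m^\beta$ mistakes.\qed
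\end{proof}

\begin{theorem}\label{thm:main}
On acyclic games, $\Teach(\alpha,\beta)$ is solvable in polynomial time if $2\alpha+\beta\ge1$, and is PSPACE-complete if $2\alpha+\beta<1$. Moreover, the pace of an acyclic game can be approximated within $3\sqrt m$ in polynomial time, while approximating it within $m^{1/2-\varepsilon}$ is PSPACE-hard for every fixed $0<\varepsilon\le1/2$.
\end{theorem}

\begin{proof}
If $2\alpha+\beta\ge1$, accept iff Teacher wins $C_1$. By Lemma \ref{lem:algorithm}, all games with $M_1(G)=0$ are accepted, and all accepted games have $M_{\lceil m^\alpha\rceil+1}(G)<m^{1-2\alpha}\le m^\beta$. If $2\alpha+\beta<1$, hardness follows from Lemmas \ref{lem:complete} and \ref{lem:sound}. An error-free play has fewer than $|W|$ rounds, so $M_1(G)=0$ can be decided in alternating polynomial time, that is, in PSPACE.

For the pace, find the least $k\le m$ such that Teacher wins $C_k$. If there is none, he wins no $C_k$ and the pace is infinite. Otherwise Lemma \ref{lem:algorithm} gives $k\le\pace(G)\le\lceil\sqrt{km}\,\rceil+1\le3k\sqrt m$. For hardness, take $\beta=0$ and $1/2-\varepsilon\le\alpha<1/2$.\qed
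\end{proof}

\subsection{Consequences and Variants}

The reduction uses link addition only to let Teacher make choices. It therefore applies to the sabotage game with a helpful Teacher and an unwilling Learner \cite{gkv}. That game is played on a directed multigraph. After each move of Learner, Teacher deletes one link of his choice, and he wins if she reaches the goal.

\begin{corollary}\label{cor:sabotage}
There is $\delta>0$ such that, for this sabotage game on acyclic multigraphs with $N$ links, it is PSPACE-hard to distinguish the games that Teacher wins from those that he cannot win even with up to $N^\delta$ deletions per round.
\end{corollary}

\begin{proof}
Take $G_\Phi$ for $\alpha=1/4$ and $\beta=0$, and let $\lambda=\lceil\log_2|W|\rceil$. Replace the hidden links of each gap by a binary tree of single links, of depth at most $\lambda$, leading to their targets. Replace each known link by $K|W|+1$ parallel links, and keep the wrong links. Add $\lambda|W|$ unreachable links, so that Teacher can pass.

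If $\Phi$ is true, he follows Lemma \ref{lem:complete}, making each binary choice by deleting the other link. Let $\Phi$ be false, and allow him $\lfloor K/\lambda\rfloor$ deletions per round. Then he makes at most $K$ deletions per move of $G_\Phi$, and he cannot exhaust a bundle of parallel links. The strategy of Lemma \ref{lem:sound} takes Learner to a node other than $g$ where she is stuck. Finally, $K\ge q^{1/4}$ and $N\le q^{O(1)}$, so $\lfloor K/\lambda\rfloor\ge N^\delta$ for a fixed $\delta>0$ and all large $n$.\qed
\end{proof}

\begin{remark}
It is asked in \cite{blp} whether the logic SLL of that paper can be extended with least fixpoints. If the variable $X$ ranges over sets of pointed models, then $M_1(G)=0$ is expressed by transcribing the rules:
\[
\mu X.\ \mathit{goal}\vee\big(\blacklozenge\top\wedge\blacksquare([-]_1\bot\wedge(X\vee\lr{-}_2X\vee\lr{+}X))\big).
\]
Here $\blacklozenge$, $\lr{+}$, $\lr{-}_1$ and $\lr{-}_2$ stand for moving, adding, cutting and deleting, and $\blacksquare$ and $[-]_1$ are duals. Every formula of SLL is first-order \cite{blp}, whereas evaluating this one formula is PSPACE-hard. By Theorem \ref{thm:main}, for $2\alpha+\beta<1$ no second-order sentence even separates the two sides of $\Teach(\alpha,\beta)$ on finite acyclic games, unless PSPACE equals the polynomial hierarchy.
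\end{remark}

Finally, we drop acyclicity. An added link cannot be withdrawn, so Teacher must never lead Learner back to an earlier node. This records truth values without any coding.

\begin{proposition}\label{prop:cyclic}
On arbitrary games, $\Teach(\alpha,\beta)$ is solvable in polynomial time if $\alpha+\beta\ge1$, and is PSPACE-hard otherwise. Finiteness of the pace is decidable in polynomial time, and a finite pace is at most $m+1$.
\end{proposition}

\begin{proof}
A finite pace requires that $s\in Z$, that $s$ is not a gap, and that $\err(s)=0$. Suppose that these conditions hold. Teacher follows Lemma \ref{lem:static}, and in each round also deletes up to $k$ wrong links at Learner's node. Counting as in Lemma \ref{lem:algorithm} gives $M_{k+1}(G)<m/k$. Taking $k=\lceil m^\alpha\rceil$ and $k=m$ proves the positive claims.

For hardness, let $\alpha+\beta<1$ and take $\Phi$ as before. A known link leads from $s$ to $d_1$. At $d_i$, the owner of $Q_i$ chooses the node $z_i$ or $\neg z_i$, thereby making that literal false. At either literal, Teacher chooses between $d_{i+1}$ and a node $v$, which has $m$ wrong links to dead ends and a known link to $g$. From $d_{n+1}$ there is a path of $m$ known links, after which Learner chooses a clause and Teacher one of its literal nodes.

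If $\Phi$ is true, Teacher clears $v$ along the long path, and then leads Learner to $v$ through an unvisited literal. If $\Phi$ is false, she plays to falsify $\psi$, and goes to $v$ if she can do so before reaching $d_{n+1}$. If she does, then at speed $k=\lceil m^\alpha\rceil+1$ she forces at least $m/k-(2n+1)$ mistakes. This is at least $m^\beta$ when $m$ is a suitable power of $n$. Otherwise she chooses a false clause, is led to a visited literal, and repeats the resulting cycle forever.\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\textbf{Summary} In a finite SLG where Learner knows a correct first step, winning by correction is a reachability problem on a fixed graph. Preventing her mistakes is harder. In gapless games, the speed this requires is still described by a static density, up to rounding and an optimal logarithmic factor. When Teacher also chooses the route, the problem for acyclic games stays PSPACE-complete under polynomial slack in both speed and mistakes, until it drops to P at the line $2\alpha+\beta=1$.

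\vspace{.3cm}

\noindent\textbf{Relevant and Future Research} The model is due to \cite{blp,blpjournal} and builds on \cite{vanbenthem,gkv}. Exact complexity results for sabotage games appear in \cite{loding,gkv}, and \cite{thoft} gives a recent treatment in temporal logic.

The closest relative of Section \ref{sec:minmax} is the surveillance game of Fomin et al.\ \cite{fomin}, who characterize the required speed on trees by an expansion ratio. The lower bound in Theorem \ref{thm:minmax} is the analogue of theirs, and the ratio itself is studied in \cite{lamprou}. What is new here is the converse for graphs in which branches merge. Its logarithm resembles the backlog of cup games \cite{dietz}, although the cost of reaching a set of wrong links is only subadditive.

PSPACE-hardness of approximation has been obtained from probabilistically checkable debates \cite{condon} and reconfiguration proofs \cite{hirahara}, and, for additive constants, by gadgets for pebble games \cite{chan}. Our reduction uses no PCP theorem. Besides the code of \cite{gr}, it borrows two ideas from list decoding: extending candidates one bit at a time \cite{goldreich}, and identifying a member of a short list by its value at one point \cite{stv}. The new ingredient is that a public fingerprint binds a player if it is renewed faster than he can write.

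Several questions remain. Our exponents are sharp in the number $m$ of wrong links, but the hard games have size polynomial in $m$, and we do not know the best exponent in terms of total size. For gapless games, we have no static description of $M_k(G)$ when it is positive. Lastly, Corollary \ref{cor:sabotage} does not cover the competitive sabotage game, since a fast saboteur can block both options of a choice. We do not know whether that game remains PSPACE-hard under a polynomial speed-up.

\end{document}
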